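\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon_T}
\newcommand{\tO}{\widetilde O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\eop}{\quad$\blacksquare$\medskip}

\begin{document}

\title{Efficiency bounds and efficient estimators for moment condition models without first-order identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C11, C13, C14.\medskip

\noindent Keywords: efficiency bound, Generalized Method of Moments (GMM), minimax risk, optimal weight matrix, quasi-posterior mean, rank deficiency, second-order local identification.

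\begin{abstract}
Chamberlain (Journal of Econometrics, 1987) showed that optimally weighted GMM is asymptotically minimax when the expected Jacobian has full rank. Kruiniger (2026) studied the best weight matrix under second-order identification with a rank deficiency of one. This leaves open how well an arbitrary estimator can do when the rank condition fails. We derive the semiparametric minimax bound for the Mean Squared Error, with its exact constant, for any rank deficiency and any finite order of identification, uniformly over drifting sequences of distributions. The bound is the minimax risk in a finite-dimensional normal location model. One estimator, which uses no knowledge of the identification pattern, attains it on shrinking neighbourhoods of all but a vanishing fraction of radii. The quasi-posterior mean attains the corresponding bound for average risk. Under second-order identification, with any rank deficiency, the quasi-posterior mean is also minimax and converges at rate $T^{-1/2}$ instead of $T^{-1/4}$, while no GMM estimator is minimax. With a rank deficiency of one, the efficiency of GMM is at most $1/2$ on small neighbourhoods and at most $\pi/4$ on larger ones, whatever the weight matrix. For minimum distance models that satisfy a third-order rank condition, the minimax rate on the larger neighbourhoods is $T^{-1/6}$, and we give the constant.
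\end{abstract}

\section{Introduction}

The case for weighting moment conditions by the inverse of their covariance matrix rests on two results. Hansen (1982) showed that this choice is best among GMM estimators, and Chamberlain (1987) showed that no other estimator does better in the local minimax sense. Both results require the expected Jacobian to have full column rank. A nonlinear model can violate this condition and still identify its parameters.

Sargan (1983), Rotnitzky et al.\ (2000) and Dovonon and Hall (2018) studied IV, ML and GMM estimators when one parameter is only second-order identified. Its estimator converges at rate $T^{-1/4}$, and the sign of the estimation error is decided by higher-order terms of the objective function. Kruiniger (2026) examined this sign further. He also obtained an analogue of Hansen's result: the usual weight matrix minimises the limiting Mean Squared Error (MSE) of the GMM estimator of that parameter. Lee and Liao (2018) restored the rate $T^{-1/2}$ by adding Jacobian-based moment conditions, but their method requires knowing that the rank condition fails, and in what form.

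In this paper we prove the analogue of Chamberlain's result, for any rank deficiency and any finite order of identification. Theorem 1 gives the minimax bound and an estimator that attains it. Theorem 2 shows that the quasi-posterior mean of Chernozhukov and Hong (2003) attains the bound for average risk. Neither estimator requires knowledge of the rank or the order, and both results are uniform over drifting sequences of distributions.

We then evaluate the minimax risk under second-order identification. Close to the singular point the data say nothing about the sign of the second-order identified component. GMM nevertheless chooses a sign, and for this reason it is inefficient for every weight matrix. The quasi-posterior mean averages over the sign. Theorem 3 shows that it is minimax and that it converges at rate $T^{-1/2}$ at the singular point. Theorem 4 covers larger neighbourhoods, in which overidentifying restrictions start to reveal the sign.

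The closest earlier work on efficiency concerns weak identification. Andrews and Mikusheva (2022a) derived a limit experiment for weakly identified GMM and obtained quasi-Bayes rules as limits of Bayes rules. Andrews and Mikusheva (2022b) showed that GMM is inadmissible in that experiment under bounds on identification strength, and Kaji (2021) proposed an efficiency concept based on Rao--Blackwellisation. In those settings the weakly identified parameters cannot be estimated consistently. Dovonon, Atchad\'e and Doko Tchatoka (2022) gave bounds for regular estimators under mixed identification strength, where two-step GMM remains efficient. We know of no earlier sharp bound under higher-order identification.

Several of our tools are classical. Localising with a preliminary estimator and then acting as in a normal model is due to Le Cam (1986). Comparing a problem with its hardest two-point subproblem follows Donoho and Liu (1991), and the two-point rule in Theorem 4 is familiar from Casella and Strawderman (1981). A gap between a pointwise rate $T^{-1/4}$ and a minimax rate $T^{-1/6}$ is known for finite mixtures, see Heinrich and Kahn (2018).

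Section 2 sets out the framework and Section 3 the identification conditions. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in the appendix.

\section{Efficiency under first-order identification}

We observe an i.i.d.\ sample $x_1,\dots,x_T$ on $X$. The parameter space $\Phi\subset\mathbb R^p$ is compact and convex and has nonempty interior. The $q\times1$ moment function $g(x,\phi)$ is three times continuously differentiable in $\phi$. The function $F(x)\ge1$ bounds $g$ and these derivatives on $\Phi$. We write
\[
m_P(\phi)=E_P[g(X,\phi)],\qquad m_T(\phi)=T^{-1}\sum_{t=1}^Tg(x_t,\phi),\qquad \ell=\log T .
\]
The model consists of all pairs $(P,\phi_P)$ with $m_P(\phi_P)=0$. We denote a pair by $P$ and put $\Psi_P=E_P[g(X,\phi_P)g(X,\phi_P)']$. For a reference pair $P_0$, which may depend on $T$, we use the notation $\phi_0$, $m$, $\Psi$ and $M=\partial m(\phi_0)/\partial\phi'$. Let $a\in(0,1/2)$ be a constant, which can be arbitrarily small and need not be known.

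\begin{assumption}
(i) $E_{P_0}\exp(aF(X)^a)\le1/a$; (ii) $\Psi\ge aI_q$.
\end{assumption}

Part (i) allows, for example, polynomials in normal variables. For a fixed nonzero matrix $A$, the risk of an estimator $\check\phi$ is
\[
R(\check\phi,P)=E_P|A(\check\phi-\phi_P)|^2 .
\]
This is the actual MSE, without truncation. Since $A\Phi$ is convex, we may restrict attention to estimators with values in $\Phi$. Let $\chi(P)=\|dP/dP_0-1\|_{L^2(P_0)}$ and define
\[
\cN(K)=\{P\text{ in the model}:\chi(P)\le K/\sqrt T\},\qquad
R^*(K)=\inf_{\check\phi}\sup_{P\in\cN(K)}R(\check\phi,P).
\]
The neighbourhoods $\cN(K)$ are nonparametric. The infimum includes estimators that are tailored to $P_0$ and $K$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(T^{-k})$ for every $k$, uniformly over the distributions considered. By a \emph{GMM estimator} $\widehat\phi$ we mean any minimiser over $\Phi$ of $m_T(\phi)'W_T(\phi)m_T(\phi)$. We only require that, w.o.p., the eigenvalues of $W_T(\phi)$ are bounded away from zero on $\Phi$ and bounded above at the true value. This covers one-step, two-step and continuously updated GMM, with any rule for breaking ties.

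If $P_0$ is fixed, $\phi_0$ is an interior point and $M$ has rank $p$, then Chamberlain's bound for the risk is
\begin{equation}
T^{-1}\operatorname{tr}\{A(M'\Psi^{-1}M)^{-1}A'\}. \label{cham}
\end{equation}
This expression is undefined when $M$ is rank deficient.

\section{Higher-order local identification}

Our general results use only the following identification condition.

\begin{assumption}
If $\phi\in\Phi$ and $|m(\phi)|\le T^{a-1/2}$, then $|\phi-\phi_0|\le T^{-a}$.
\end{assumption}

A fixed $P_0$ is \emph{identified at finite order} if $|m(\phi)|\ge c|\phi-\phi_0|^s$ on $\Phi$ for some $c,s>0$. Assumption 2 then holds for large $T$ with any $a<1/(2s+2)$. By \L ojasiewicz's inequality, this includes every globally identified model with real analytic $m$. Assumption 2 also allows drifting Jacobians and multiple roots that are close together. It excludes weak identification.

For the explicit results, let $N$ be the null space of $M$ and $d=\dim N$. We decompose $\phi-\phi_0=u+v$ with $u\in N^\perp$ and $v\in N$. Let $M^{(2)}$ and $M^{(3)}$ be the second and third derivatives of $m$ at $\phi_0$, viewed as multilinear maps. Let $\Pi$ project on the orthogonal complement of the range of $\Psi^{-1/2}M$. For $v,w\in N$ put
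\[
B(v,w)=\tfrac12\Pi\Psi^{-1/2}M^{(2)}(v,w),\qquad
\sigma=\min_{|v|=1}|B(v,v)|,\qquad\bar\sigma=\max_{|v|=1}|B(v,v)| .
\]

\begin{definition}
$\phi_0$ is second-order locally identified if $d\ge1$ and $\sigma>0$.
\end{definition}

For rank deficient $M$ this is equivalent to the definition of Dovonon and Renault (2009).

\begin{assumption}
$P_0$ is fixed, and $\phi_0$ is an interior point of $\Phi$, is the only zero of $m$ and is second-order locally identified.
\end{assumption}

A Taylor expansion and compactness then give
\begin{equation}
c(|u|+|v|^2)\le|m(\phi)|\le C(|u|+|v|^2)\quad\text{on }\Phi, \label{size}
\end{equation}
so $P_0$ is identified at finite order. One of our results needs a further condition.

\begin{assumption}
$B(v,w)\ne0$ for all nonzero $v,w\in N$.
\end{assumption}

Since $B(v,v)-B(w,w)=B(v+w,v-w)$, this says that $B(v,v)$ determines $v$ up to sign. It follows from Assumption 3 when $d=1$.\medskip

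\noindent\textbf{Example.} Take the panel AR(1) model $y_{i,t}=\rho y_{i,t-1}+(1-\rho)\mu_i+\varepsilon_{i,t}$, $t=1,2,3$, with the three linear moment conditions and the quadratic one listed in Kruiniger (2026, Section 3). Suppose that $\rho=1$ is an interior point of $\Phi$, and that the initial observation and the homoskedastic errors are independent nondegenerate normal variables. Then Assumptions 1--4 hold with $p=d=1$, the sample size being the number of individuals.

\section{The efficiency bound and efficient estimators}

\subsection{Main results}

For $P$ in the model and $\psi\in\Phi$ define
\[
\mu_P(\psi)=\sqrt T\,\Psi_P^{-1/2}m_P(\psi),\qquad S_P(K)=\{\psi\in\Phi:|\mu_P(\psi)|\le K\}.
\]
We drop the subscript when $P=P_0$. With $Z\sim N(0,I_q)$, our bound is
\begin{equation}
\cM_T(P)=\inf_{\theta:\mathbb R^q\to\Phi}\ \sup_{\psi\in S_P(\ell^3)}E\,|A\{\theta(\mu_P(\psi)+Z)-\psi\}|^2 . \label{bound}
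\end{equation}
It is the minimax risk for estimating $\psi$ from one normal vector with a known mean function.

We use two estimators. For the first, let $m^{(1)}$ and $m^{(2)}$ be the sample moment functions of the first $n=\lceil T/\ell^3\rceil$ observations and of the remaining ones. Let $\bar\phi$ minimise $|m^{(1)}|$. Let $\bar\Psi$ be the mean of $g(x_t,\bar\phi)g(x_t,\bar\phi)'$ over the first block, replaced by $I_q$ if it is singular. Put
\begin{gather*}
\bar S=\{\psi:|m^{(1)}(\psi)|\le\ell/\sqrt n\}\cup\{\bar\phi\},\qquad
\bar\mu(\psi)=\sqrt T\,\bar\Psi^{-1/2}\{m^{(1)}(\psi)-m^{(1)}(\bar\phi)\},\\
\bar Y=-\sqrt T\,\bar\Psi^{-1/2}m^{(2)}(\bar\phi).
\end{gather*}
Let $\bar\theta$ solve problem (\ref{bound}) to within $T^{-2}$, with $\bar\mu$ and $\bar S$ in place of $\mu_P$ and $S_P(\ell^3)$. Define
\[
\phi^*=E_Z\,\bar\theta(\bar Y+\ell^{-2}Z),
\]
where the data are held fixed in the expectation.

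The second estimator is the quasi-posterior mean
\[
\widetilde\phi=\frac{\int_\Phi\phi\exp\{-TQ_T(\phi)/2\}\,d\phi}{\int_\Phi\exp\{-TQ_T(\phi)/2\}\,d\phi},
\qquad Q_T(\phi)=m_T(\phi)'\widehat\Psi^{-1}m_T(\phi).
\]
Here $\widehat\Psi$ is computed like $\bar\Psi$, but from the whole sample. Thus $Q_T$ is the ordinary two-step GMM objective function.

We write $x_T\sim y_T$ if $x_T/y_T\to1$. A relation holds \emph{for most} $K\in[K_T,2K_T]$ if it holds uniformly outside a subset of Lebesgue measure $o(K_T)$. This subset may depend on $P_0$.

\begin{theorem}
Uniformly over $P_0$ satisfying Assumptions 1 and 2, we have:

(a) $R^*(2\ell^3)\ge(1-o(1))\,\cM_T(P_0)$;

(b) $R(\phi^*,P_0)\le(1+o(1))\,\cM_T(P_0)$;

(c) if $\ell^5\le K_T\le T^{a/2}$, then for most $K\in[K_T,2K_T]$,
\[
R^*(K)\ \sim\ \sup_{P\in\cN(K)}R(\phi^*,P)\ \sim\ \sup_{P\in\cN(K)}\cM_T(P).
\]
For a fixed $P_0$ that is identified at finite order, (c) holds for $\ell^5\le K_T\le T^{1/2-c}$ with any $c>0$.
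\end{theorem}

For the average risk we use the least favourable family through $P_0$,
\begin{equation}
dP_\psi=(1+\lambda_\psi'k)\,dP_0,\qquad\lambda_\psi=-\{E_{P_0}[g(X,\psi)k(X)']\}^{-1}m(\psi), \label{tilt}
\end{equation}
where $k$ is $g(\cdot,\phi_0)\mathbf 1(F\le\ell^{2/a})$ minus its mean. By construction $m_{P_\psi}(\psi)=0$, and $\psi$ is the true value under $P_\psi$. Let
\[
\cA_T(K)=\inf_{\theta}\int_{S(K)}E\,|A\{\theta(\mu(\psi)+Z)-\psi\}|^2\,d\psi .
\]

\begin{theorem}
Fix $j\ge3$. Uniformly over $P_0$ satisfying Assumptions 1 and 2, for most $K\in[\ell^j,2\ell^j]$,
\[
\inf_{\check\phi}\int_{S(K)}R(\check\phi,P_\psi)\,d\psi\ \sim\ \int_{S(K)}R(\widetilde\phi,P_\psi)\,d\psi\ \sim\ \cA_T(K).
\]
\end{theorem}

We now turn to second-order identification and take $A=I_p$. Let $(\mathcal Z_0,\mathcal Z_1)$ be the normal limit of $\sqrt T(m_T(\phi_0),\partial m_T(\phi_0)/\partial\phi'-M)$ under $P_0$. For $(u,v)\in N^\perp\times N$ put
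\[
\zeta_0=\mathcal Z_0+Mu+\tfrac12M^{(2)}(v,v),\qquad
\zeta_1=\mathcal Z_1v+M^{(2)}(u,v)+\tfrac16M^{(3)}(v,v,v).
\]

\begin{theorem}
Under Assumptions 1 and 3, we have:

(a) under $P_0$,
\[
\sqrt T(\widetilde\phi-\phi_0)\overset d\to
\frac{\iint(u-v\,\zeta_0'\Psi^{-1}\zeta_1)\exp(-\zeta_0'\Psi^{-1}\zeta_0/2)\,du\,dv}{\iint\exp(-\zeta_0'\Psi^{-1}\zeta_0/2)\,du\,dv};
\]

(b) let $1\le K\le T^{1/6-c}$ for some $c>0$, and $\delta=K/\sqrt T$. For each $P\in\cN(K)$, with true value $\phi_0+u+v$, there is a $P^-\in\cN(K+o(1))$ with true value $\phi_0+u-v$ such that every estimator satisfies
\[
\tfrac12\{R(\check\phi,P)+R(\check\phi,P^-)\}\ge|v|^2+E_P\min(|\check\phi-\phi_0|^2,\ell\delta)-o(\delta),
\]
whereas $R(\widetilde\phi,P)$ and $R(\widetilde\phi,P^-)$ equal $|v|^2+o(\delta)$. The remainders are uniform in $P$ and $\check\phi$;

(c) if in addition $K\ge\ell^2$, then
\[
R^*(K)\ \sim\ \sup_{P\in\cN(K)}R(\widetilde\phi,P)\ \sim\ \frac K{\sigma\sqrt T},
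\]
and every GMM estimator has $\sup_{\cN(K)}R(\widehat\phi,P)\ge(1+\sigma/\bar\sigma-o(1))R^*(K)$.
\end{theorem}

For larger neighbourhoods, let $z\sim N(0,1)$ and define
\begin{gather*}
r(\kappa)=E\{1-\tanh(\kappa^2+\kappa z)\}^2=e^{-\kappa^2/2}E\sech(\kappa z),\\
\cB_T(K)=\sup_{P\in\cN(K)}\ \sup_{\psi\in\Phi}\ \tfrac14|\psi-\phi_P|^2\;r\bigl(\tfrac12\sqrt T\,|\Psi^{-1/2}m_P(\psi)|\bigr).
\end{gather*}
The number $r(\kappa)$ is the Bayes MSE for a sign $\pm1$ with equal prior probabilities, given one draw from $N(\pm\kappa,1)$.

\begin{theorem}
Let Assumptions 1, 3 and 4 hold. Let $K=T^{1/2-\gamma}$, where $0<\gamma<1/2$ if $d=1$ and $1/6<\gamma<1/2$ if $d>1$. Then:

(a) $R^*(K)\sim\sup_{\cN(K)}R(\widetilde\phi,P)\sim\cB_T(K)$;

(b) every GMM estimator has $\sup_{\cN(K)}R(\widehat\phi,P)\ge(4/\pi-o(1))R^*(K)$.
\end{theorem}

\subsection{Discussion}

Under first-order identification $\mu$ is asymptotically linear on $S(\ell^3)$, and (\ref{bound}) reduces to (\ref{cham}). In general $\mu$ traces out a curved surface, which may have several sheets. Theorem 1 says that nothing is lost by not knowing this surface. The sample determines its shape with vanishing error, and only its position is subject to non-negligible noise.

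The rate of convergence is unknown and may vary within a neighbourhood, so we cannot rescale the problem and pass to a limit experiment. We compare risks up to factors $1+o(1)$ instead. The remaining obstacle is that an estimator tailored to $\cN(K)$ can exploit the boundary of that set. However, the bounds are monotone in $K$ and lie between a negative power of $T$ and a constant. They can therefore change appreciably across only a few thin shells. This observation replaces any classification of singularities, and it is why Theorems 1(c) and 2 refer to most radii.

Theorem 3(a) is a pointwise result and does not justify confidence intervals of length $T^{-1/2}$. It is nonetheless different from superefficiency in regular models, which raises the risk at nearby distributions. By part (b), $|v|^2$ bounds the average risk over each pair $(P,P^-)$, and $\widetilde\phi$ attains this bound at all pairs simultaneously. For bounded $K$, an estimator can attain it only if $\check\phi-\phi_0=o_p(T^{-1/4})$. Efficiency thus \emph{requires} converging faster than GMM at the singular point.

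The term $\zeta_0'\Psi^{-1}\zeta_1$ in part (a) is the term that decides the sign of the GMM estimator in Dovonon and Hall (2018). GMM turns this small asymmetry of the objective function into a move of order $T^{-1/4}$. The quasi-posterior mean turns it into a move of order $T^{-1/2}$.

\subsubsection{Optimal weight matrices}

For $d=1$, the smallest limiting MSE of $T^{1/4}(\widehat\phi_p-\phi_{0,p})$ found by Kruiniger (2026) equals $1/(\sigma\sqrt{2\pi})$ in our notation. Theorem 3(b) shows that all of it is avoidable. Since $\sigma=\bar\sigma$ when $d=1$, part (c) shows that the maximal risk of GMM is asymptotically at least twice the bound, for any weight matrix. Theorem 4 shows that a gap remains when the sign can be partly learned.

\subsection{Minimum distance and Indirect Inference}

Suppose that $g(x,\phi)=b(\phi)-s(x)$. This is Indirect Inference with a known binding function and a sample mean as the auxiliary statistic. Let $d=1$ and parametrise $\phi=(\phi_1',\phi_p)'$ so that $\partial b(\phi_0)/\partial\phi_p=0$. Let $D=\partial b/\partial\phi_1'$, $G=\partial^2b/\partial\phi_p^2$, $G_{1p}=\partial^2b/\partial\phi_1'\partial\phi_p$ and $L=\partial^3b/\partial\phi_p^3$, all evaluated at $\phi_0$. Let $6\lambda$ be the distance from $\Psi^{-1/2}L$ to the column space of $\Psi^{-1/2}(D\ G\ G_{1p})$.

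\begin{corollary}
Let Assumptions 1 and 3 hold, let $\operatorname{Rank}(D\ G\ G_{1p}\ L)=2p$, and let $K=T^{1/2-\gamma}$ with $0<\gamma<1/3$. Then
\[
R^*(K)\ \sim\ \sup_{P\in\cN(K)}R(\widetilde\phi,P)\ \sim\ c_*(\lambda^2T)^{-1/3},\qquad c_*=\max_{\kappa\ge0}\kappa^{2/3}r(\kappa)\approx0.52 .
\]
\end{corollary}

The hardest parameter values lie at a distance of order $T^{-1/6}$ from $\phi_0$, where the sign just becomes detectable. The constant is governed by the third derivative of the binding function.

\section{Concluding remarks}

We have shown that a sharp and attainable efficiency bound exists without the rank condition. What fails without that condition is the efficiency of GMM. Under second-order identification it is enough to integrate the two-step objective function instead of minimising it, and doing so also gives the rate $T^{-1/2}$ at the singular point.

Our results are for i.i.d.\ data and squared error loss, and they do not cover weak identification. We have proved that $\widetilde\phi$ is optimal on average at every finite order of identification, but that it is minimax only at second order. At higher orders the minimax result is for $\phi^*$, which requires solving (\ref{bound}) numerically.

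\section{Appendix. Proofs}

The letters $c$ and $C$ denote positive constants. We write $\tO(x)$ for a term bounded by $C\ell^Cx$. The symbol $\eps$ stands for any scalar, vector or matrix that is $O(T^{-c})$ for some $c>0$, and $\nu_T$ for one that is $O(T^{-k})$ for all $k$. In particular $\ell^C\eps=\eps$. These bounds are uniform over the distributions, parameter values and estimators considered. The loss is bounded, so an event of probability $\nu_T$ contributes $\nu_T$ to a risk. We start with three observations.

\emph{Neighbouring distributions.} By the Cauchy--Schwarz inequality, $m_P-m$, its first three derivatives and $E_Pgg'-E_{P_0}gg'$ are $O(\chi(P))$ uniformly on $\Phi$. Also $E_P\exp(aF^a/2)\le C$ if $\chi(P)\le1$. Hence, for all radii in the theorems and large $T$, each $P\in\cN(3K)$ satisfies Assumptions 1 and 2 with a common smaller $a$, and $\Psi_P=\Psi+\eps$. Results proved for $P_0$ under those assumptions therefore apply to such $P$.

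\emph{Crude lower bounds.} The function $\mu$ is $C\sqrt T$-Lipschitz and $\Phi$ is convex with nonempty interior, so $S(1)$ contains a ball of radius $c/\sqrt T$. Any two of the laws $N(\mu(\psi),I_q)$, $\psi\in S(1)$, have total variation distance at most $1-c$. Pairing points of this ball gives
\begin{equation}
\cM_T(P_0)\ge c/T,\qquad\cA_T(1)\ge cT^{-1-p/2}. \label{crude}
\end{equation}

\emph{Most radii.} If $H$ is nondecreasing on $[K_T/2,3K_T]$ with values in $[T^{-C},C]$, and $w\le K_T/2$, then
\begin{equation}
\frac1{K_T}\int_{K_T}^{2K_T}\log\frac{H(K+w)}{H(K-w)}\,dK\le\frac{2w}{K_T}\log\frac{\sup H}{\inf H}=O\Bigl(\frac{w\ell}{K_T}\Bigr). \label{shell}
\end{equation}
If the right-hand side tends to zero, Markov's inequality gives $H(K+w)\sim H(K-w)$ for most $K$.

\begin{lemma}
Let $E_P\exp(aF^a)\le C$ and $\tau=\ell^{2/a}$. For a sample of size $n\in[\sqrt T,T]$ from $P$:

(a) w.o.p., $\max_tF(x_t)\le\tau$, the sample mean of $F$ is bounded, and the sample means of $g$, $gg'$ and the first two derivatives of $g$ are within $\ell^{3/4}/\sqrt n$ of their expectations, uniformly on $\Phi$;

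(b) for each $\phi$, the vector $n^{-1/2}\sum_t\{g(x_t,\phi)-m_P(\phi)\}$ can be coupled with a centred normal vector with the same covariance matrix so that their difference is $\eps$ w.o.p.
\end{lemma}

\noindent\textbf{Proof.} We have $P(F>\tau)\le Ce^{-a\ell^2}$. Truncation at $F\le\tau$ therefore leaves the sample unchanged w.o.p.\ and changes all moments by $\nu_T$. For (a), apply Bernstein's inequality on a grid of mesh $1/T$. Each deviation has probability at most $Ce^{-c\ell^{3/2}}$, and the truncated functions are $C\tau^2$-Lipschitz in $\phi$.

For (b) we use Zaitsev (1987, Theorem 1.1), which implies the following. Let $U$ be a sum of independent centred vectors in $\mathbb R^q$ of norm at most $\beta$, and let $V$ be centred normal with the same covariance matrix. Then $\Pr(U\in E)\le\Pr(\operatorname{dist}(V,E)\le t)+C_qe^{-t/(C_q\beta)}$ for all Borel sets $E$ and $t>0$. Take $\beta=2\tau/\sqrt n$ and $t=\beta\ell^2$, and apply Strassen's (1965) coupling theorem.\eop

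\begin{lemma}
Let $\chi(P)=\eps$ and $|\phi-\phi_0|=\eps$, where $m_P(\phi)$ need not vanish. Define $P_\psi$ by (\ref{tilt}) with $(P,\phi,m_P)$ in place of $(P_0,\phi_0,m)$. If $|\psi-\phi|+|m_P(\psi)|=\eps$, then $P_\psi$ is a probability distribution with $dP_\psi/dP\in[1/2,2]$, and
\[
\|dP_\psi/dP-1\|_{L^2(P)}=(1+\eps)|\Psi^{-1/2}m_P(\psi)|,\qquad
\chi(P_\psi)\le\chi(P)+C|m_P(\psi)| .
\]
\end{lemma}

We call $P_\psi$ the \emph{tilt of $P$ to $\psi$}.\medskip

\noindent\textbf{Proof.} Both $E_Pkk'$ and $E_P[g(X,\psi)k']$ equal $\Psi+\eps$. Hence $\lambda_\psi=-(\Psi^{-1}+\eps)m_P(\psi)$. As $|k|\le2\tau$, this proves all claims but the last. That one follows from $\|k\,dP/dP_0\|_{L^2(P_0)}\le\|k\|_{L^2(P_0)}+2\tau\chi(P)\le C$.\eop

In the next lemma $P_\psi$ is the tilt of $P_0$, $f_\psi$ is the likelihood ratio of the sample with respect to $P_0$, and $Y=-\sqrt T\,\Psi^{-1/2}m_T(\phi_0)$. For a prior $\Lambda$, let $V_\Lambda(y)$ be the smallest posterior expected loss in the model $y\sim N(\mu(\psi),I_q)$. Let $\beta(\Lambda)$ be the Bayes risk in that model.

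\begin{lemma}
Let Assumptions 1 and 2 hold and fix $j\ge1$.

(a) There is an event $\mathcal E$, which holds w.o.p.\ under every $P_\psi$ with $\psi\in S(\ell^j)$, on which $\widehat\Psi=\Psi+\eps$ and
\begin{align}
\log f_\phi&=\mu(\phi)'Y-\tfrac12|\mu(\phi)|^2+\eps,\quad TQ_T(\phi)=|Y-\mu(\phi)|^2+\eps&&\text{on }S(\ell^j),\label{lik}\\
TQ_T(\phi)&\ge\tfrac12|Y-\mu(\phi)|^2-1&&\text{on }\Phi.\label{tail}
\end{align}

(b) Under each such $P_\psi$ there is a coupling with $Y=\mu(\psi)+Z+\eps$ w.o.p.

(c) Uniformly over priors $\Lambda$ on $S(\ell^j)$ and over estimators,
\[
\int E_{P_\psi}V_\Lambda(Y)\,d\Lambda=(1+\eps)\beta(\Lambda)+\nu_T,\qquad
\int R(\check\phi,P_\psi)\,d\Lambda\ge(1-\eps)\beta(\Lambda)-\nu_T .
\]
\end{lemma}

\noindent\textbf{Proof.} (a) Let $\mathcal E$ be the event that $\max_tF(x_t)\le\tau$ and that the sample means of $g$, $gg'$ and $\partial g/\partial\phi'$ are uniformly within $\ell^{j+1}/\sqrt T$ of their $P_0$-expectations. It holds w.o.p.\ by Lemmas 1 and 2. On $\mathcal E$ we have $k(x_t)=g(x_t,\phi_0)+\nu_T$. A second-order expansion of $\sum_t\log(1+\lambda_\phi'k(x_t))$, with remainder $O(T|\lambda_\phi|^3\tau^3)=\eps$, gives the formula for $\log f_\phi$.

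By Assumption 2 the minimiser of $|m_T|$ is within $T^{-a}$ of $\phi_0$ on $\mathcal E$. Hence $\widehat\Psi=\Psi+\eps$. Moreover,
\[
\sqrt T\,\Psi^{-1/2}m_T(\phi)=\mu(\phi)-Y+O(\ell^{j+1}|\phi-\phi_0|).
\]
On $S(\ell^{j+2})$ the remainder is $\eps$ by Assumption 2. Outside that set it is $o(|\mu(\phi)-Y|)$, because $Y=O(\ell^{j+1})$. This proves (\ref{lik}) and (\ref{tail}).

(b) Under $P_\psi$, $Y$ has mean $\mu(\psi)+\eps$ and covariance matrix $I_q+\eps$. Apply Lemma 1(b).

(c) If two distributions have a density ratio in $[e^{-t},e^t]$, then so does the ratio of their smallest expected losses. The normal posteriors at $y$ and $y'$ satisfy this with $t=2\ell^j|y-y'|$, so (b) gives the first claim. On $\mathcal E$, the exact posterior, which is proportional to $f_\phi\,d\Lambda$, and the normal posterior at $Y$ satisfy it with $t=\eps$. Thus on $\mathcal E$ every estimator has exact posterior expected loss at least $(1-\eps)V_\Lambda(Y)$. Taking expectations gives the second claim.\eop

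\noindent\textbf{Proof of Theorem 1.}

(a) The normal problem (\ref{bound}) has compact parameter and action spaces and a continuous convex loss. By Wald's (1950) minimax theorem, $\cM_T(P_0)$ is the supremum of $\beta(\Lambda)$ over priors on $S(\ell^3)$. Lemma 3(c) and (\ref{crude}) give
\begin{equation}
\inf_{\check\phi}\sup_{\psi\in S(\ell^3)}R(\check\phi,P_\psi)\ge(1-\eps)\cM_T(P_0). \label{low}
\end{equation}
These $P_\psi$ belong to $\cN(2\ell^3)$ by Lemma 2.

(b) Suppose that $|\mu_1-\mu_2|=O(\ell^{-3})$, $\Sigma_i=I_q+O(\ell^{-3})$ and $0\le h\le C$. Comparing densities on the ball $|y-\mu_1|\le\ell$ gives
\begin{equation}
\int h\,dN(\mu_1,\Sigma_1)\le(1+O(1/\ell))\int h\,dN(\mu_2,\Sigma_2)+\nu_T. \label{comp}
\end{equation}
Condition on a first block for which the conclusions of Lemma 1(a) hold. Then $\phi_0\in\bar S$, and $|m|\le2\ell^{5/2}/\sqrt T$ on $\bar S$. Hence $\bar S\subset S(\ell^3)$, and $\bar S$ has diameter $\eps$. It follows that $\bar\Psi=\Psi+\eps$. The derivative of $\sqrt T(m^{(1)}-m)$ is $\tO(1)$, so
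\[
\bar\mu(\psi)=\mu(\psi)-\mu(\bar\phi)+\eps\quad\text{on }\bar S.
\]
A translation of the mean function does not change the minimax risk. By (\ref{comp}) and (\ref{crude}), the risk of $\bar\theta$ in the model $N(\bar\mu(\psi),I_q)$ is therefore at most $(1+o(1))\cM_T(P_0)$ at every $\psi\in\bar S$, and in particular at $\phi_0$.

By Lemma 1(b), $\bar Y=Y^\circ+\eps$ w.o.p., where $Y^\circ$ is conditionally normal with mean $\bar\mu(\phi_0)+\eps$ and covariance matrix $I_q+O(\ell^{-3})$. Let $h(y)=|A(\bar\theta(y)-\phi_0)|^2$ and take $Z$ independent of everything else. Jensen's inequality bounds the conditional risk of $\phi^*$ by
\begin{align*}
Eh(\bar Y+\ell^{-2}Z)&\le(1+o(1))Eh(Y^\circ+\ell^{-2}Z)+\nu_T\\
&\le(1+o(1))Eh(\bar\mu(\phi_0)+Z)+\nu_T .
\end{align*}
The first step applies (\ref{comp}) given $(\bar Y,Y^\circ)$, after rescaling by $\ell^2$. The second applies it directly. This proves (b).

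(c) Let $H(K)=\sup_{\cN(K)}\cM_T(P)$ and $w=C\ell^3$. By Lemma 2, the tilts of any $P\in\cN(K-w)$ to points of $S_P(\ell^3)$ belong to $\cN(K)$. Apply (\ref{low}) to these $P$, and (b) to all $P\in\cN(K)$. This gives
\[
(1-o(1))H(K-w)\le R^*(K)\le\sup_{\cN(K)}R(\phi^*,P)\le(1+o(1))H(K).
\]
Since $w\ell/K_T\to0$, the result follows from (\ref{crude}) and (\ref{shell}).\eop

\noindent\textbf{Proof of Theorem 2.}

We use Lemma 3 with $j+1$ in place of $j$. Part (c), with the uniform prior on $S(K)$, shows that the infimum is at least $(1-\eps)\cA_T(K)-\nu_T$.

For the upper bound let $\Lambda$ be uniform on $S'=S(K+3\ell)$. Let $\mathcal H$ be the event that $\mathcal E$ holds and $|Y-\mu(\psi)|\le\ell$ for some $\psi\in S(K)$. It holds w.o.p.\ under each $P_\psi$ with $\psi\in S(K)$. On $\mathcal H$ we have $TQ_T\le\ell^2+1$ on a set of volume at least $cT^{-p}$ by (\ref{lik}), and $TQ_T\ge2\ell^2-1$ outside $S'$ by (\ref{tail}). Hence the quasi-posterior has mass $\nu_T$ outside $S'$, and $\widetilde\phi$ is within $\nu_T$ of its conditional mean on $S'$.

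By (\ref{lik}), this conditional distribution, the exact posterior under $\Lambda$ and the normal posterior at $Y$ have density ratios $1+\eps$. So on $\mathcal H$ the exact posterior expected loss of $\widetilde\phi$ is at most $(1+\eps)V_\Lambda(Y)+\nu_T$. Lemma 3(c) now gives
\[
\int_{S(K)}R(\widetilde\phi,P_\psi)\,d\psi
\le\int_{S'}E_{P_\psi}\bigl[\mathbf 1_{\mathcal H}|A(\widetilde\phi-\psi)|^2\bigr]d\psi+\nu_T
\le(1+\eps)\cA_T(K+3\ell)+\nu_T .
\]
The function $\cA_T$ is nondecreasing. Apply (\ref{crude}) and (\ref{shell}) with $w=3\ell$.\eop

In the remaining proofs we normalise $\phi_0=0$ and $\Psi=I_q$, and write $\delta=K/\sqrt T$. Let
\[
\mathcal S_P=\{\psi:|m_P(\psi)|\le\ell/\sqrt T\}.
\]
Under $P\in\cN(K)$, w.o.p.,
\begin{equation}
\widehat\phi\in\mathcal S_P,\text{ and the quasi-posterior has mass }\nu_T\text{ outside }\mathcal S_P. \label{conc}
\end{equation}
Indeed, Lemma 1(a) gives $|m_T(\widehat\phi)|\le C|m_T(\phi_P)|\le C\ell^{3/4}/\sqrt T$. It also gives $TQ_T\le C\ell^{3/2}$ within distance $1/T$ of $\phi_P$, and $TQ_T\ge\ell^2/2$ outside $\mathcal S_P$.\medskip

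\noindent\textbf{Proof of Theorem 3.}

For $\psi=u+v$ write $\psi^-=u-v$. By (\ref{size}), $\mathcal S_P\subset U=\{|u|\le\ell^2\delta,\ |v|\le\ell\sqrt\delta\}$. The set $U$ is invariant under this reflection and lies in $\Phi$ for large $T$.

(a) Take $K=1$ and substitute $\phi=T^{-1/2}u+T^{-1/4}v$. Split $\sqrt Tm_T(\phi)=\xi_0+T^{-1/4}\xi_1$, with $\xi_0$ even and $\xi_1$ odd in $v$. Let $\zeta_{0T},\zeta_{1T}$ be $\zeta_0,\zeta_1$ with $(\mathcal Z_0,\mathcal Z_1)$ replaced by its sample version. Taylor's theorem, Lemma 1(a) and the uniform law of large numbers for the third derivatives give, uniformly on $U$,
\[
\xi_0=\zeta_{0T}+\eps,\qquad\xi_1=\zeta_{1T}+\eps+o_p(1)|v|^3 .
\]
Thus $\exp(-TQ_T/2)=\omega_Te^{-\alpha_T}$, where $\omega_T=(1+\eps)\exp(-|\zeta_{0T}|^2/2)$ is even in $v$ and $\alpha_T=T^{-1/4}\xi_0'\widehat\Psi^{-1}\xi_1=\tO(T^{-1/4})$ is odd. By (\ref{conc}) and symmetry,
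\[
\sqrt T\,\widetilde\phi=\frac{\iint_U(u\cosh\alpha_T-T^{1/4}v\sinh\alpha_T)\,\omega_T\,du\,dv}{\iint_U(\cosh\alpha_T)\,\omega_T\,du\,dv}+\nu_T .
\]
Second-order identification gives $|\zeta_{0T}|\ge c(|u|+|v|^2)-O_p(1)$. The ratio therefore differs by $o_p(1)$ from the stated functional evaluated at the sample version of $(\mathcal Z_0,\mathcal Z_1)$. That functional is continuous by dominated convergence, which proves (a).

(b) On $U$, the derivative of $m_P$ at the point $u$ in directions of $N$ is $\tO(\delta)$, and the third derivatives are bounded. The same holds for $m_T$ w.o.p. Hence
\begin{equation}
\sqrt T|m_P(\psi)-m_P(\psi^-)|+\sqrt T|m_T(\psi)-m_T(\psi^-)|=\tO(\sqrt T\delta^{3/2})=\eps\quad\text{on }U. \label{refl}
\end{equation}
So $TQ_T(\psi^-)=TQ_T(\psi)+\eps$ on the union of $\mathcal S_P$ and its reflection. With (\ref{conc}) this gives $|\widetilde\phi|\le\eps\sqrt\delta$ w.o.p. Therefore $R(\widetilde\phi,P)=|v|^2+\eps\delta$, where now $\phi_P=u+v$.

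Let $P^-$ be the tilt of $P$ to $u-v$. By (\ref{refl}) and Lemma 2, $P^-\in\cN(K+\eps)$, so the same formula holds for $R(\widetilde\phi,P^-)$. The $\chi^2$ divergence between the two laws of the sample is $(1+\eps/T)^T-1=\eps$. Their minimum $Q$ thus has mass $1-\eps$, and
\[
\tfrac12\{R(\check\phi,P)+R(\check\phi,P^-)\}\ge\int(|v|^2+|\check\phi-u|^2)\,dQ
\ge|v|^2+E_P\min(|\check\phi|^2,\ell\delta)-\eps\delta .
\]

(c) On $U$ we have $\Pi m(\psi)=B(v,v)+\eps\delta$. For $P\in\cN(K)$ the Cauchy--Schwarz inequality gives $|m(\phi_P)|\le(1+o(1))\delta$. Hence $|v|^2\le(1+o(1))\delta/\sigma$, and (b) bounds the risk of $\widetilde\phi$.

Conversely, fix $\eta\in(0,1)$. Choose $v$ with $|B(v,v)|=\sigma|v|^2=(1-\eta)\delta$, and $u$ with $Mu+\frac12M^{(2)}(v,v)=B(v,v)$. Let $P$ be the tilt of $P_0$ to $u+v$. By Lemma 2, $P$ and $P^-$ belong to $\cN(K)$ for large $T$. Thus (b) gives $R^*(K)\ge(1-\eta-o(1))\delta/\sigma$.

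Under this $P$, the function $m-m_P$ is $C\delta$-Lipschitz. By (\ref{conc}) and $K\ge\ell^2$ we get $m(\widehat\phi)=m(\phi_P)+o(\delta)$ w.o.p. Applying $\Pi$ gives $\bar\sigma|\widehat\phi|^2\ge(1-\eta-o(1))\delta$ w.o.p. Insert this in (b) and let $\eta\to0$.\eop

For Theorem 4 put $s_T^2=\min(\delta,T^{-1/3})$. The conditions on $\gamma$ allow us to choose $t_T=T^{-c}s_T$, with $c>0$ so small that $T^{-1/4}=\eps t_T$ and, if $d>1$, $\delta=\eps t_T$. The next lemma shows that if $\mathcal S_P$ is not small, then $\sqrt Tm_P$ maps it into two asymptotically parallel planes.

\begin{lemma}
Under the conditions of Theorem 4, let $P\in\cN(K)$ and suppose that some $\phi^\dagger\in\mathcal S_P$ has $2\Delta=|\phi_P-\phi^\dagger|\ge t_T$. Then there are a $p$-dimensional subspace $\cL\subset\mathbb R^q$, a vector $\xi\perp\cL$ with $|\xi|\le\ell$, and affine bijections $\psi_\pm:\cL\to\mathbb R^p$ with equal absolute Jacobians such that:

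(a) for $y=\tO(1)$, the differences $\psi_+(y)-\phi_P$ and $\psi_-(y)-\phi^\dagger$ are $\tO(T^{-1/2}/\Delta)$, and
\[
\sqrt Tm_P(\psi_+(y))=y+\eps,\qquad\sqrt Tm_P(\psi_-(y))=2\xi+y+\eps;
\]

(b) every $\psi$ with $m_P(\psi)=\tO(T^{-1/2})$ equals $\psi_+(y)$ or $\psi_-(y)$ for some $y=\tO(1)$;

(c) the distance from $m(\phi_P)$ to $\cL$ is $\eps\delta$.
\end{lemma}

\noindent\textbf{Proof.} By (\ref{size}), all points in (b) satisfy $|u|+|v|^2\le C\delta$. Thus $\Delta\le C\sqrt\delta$. Also $T^{-1/2}=\eps\Delta^2$. Assumption 4 and compactness give $|B(v,w)|\ge c|v||w|$.

\emph{Step 1: the Jacobian at the midpoint.} Let $\phi_c=u_c+v_c$ be the midpoint of $\phi_P$ and $\phi^\dagger$, let $J$ be the Jacobian of $m_P$ there, and put $e_1=(\phi_P-\phi^\dagger)/(2\Delta)$. Taylor's theorem gives
\[
J=M+M^{(2)}(v_c,\cdot)+O(\delta),\qquad Je_1=\tO(T^{-1/2}/\Delta)+O(\Delta^2)=\eps\Delta .
\]
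The map $(I-\Pi)J$ takes $N^\perp$ onto the range of $M$ with bounded inverse. Its kernel is therefore $\{v+\Gamma v:v\in N\}$ for a linear map $\Gamma:N\to N^\perp$ of norm $O(\sqrt\delta)$. Moreover $e_1=v_1+\Gamma v_1+u_1$ with $v_1\in N$, $|v_1|=1+\eps$, and $u_1\in N^\perp$, $u_1=\eps\Delta$. Hence $J(v_1+\Gamma v_1)=\eps\Delta$.

We claim that $J(v+\Gamma v)=\eps\Delta$ for all unit vectors $v\in N$. If $d=1$ this has just been shown. If $d>1$, note that
\[
J(v+\Gamma v)=\Pi J(v+\Gamma v)=2B(v_c,v)+O(\delta),
\]
and that $\delta=\eps\Delta$. Taking $v$ proportional to $v_1$ gives $v_c=\eps\Delta$, and the claim follows.

Put $R_1(u+v)=u+v+\Gamma v$, and choose $R_2=I_q+\eps$ with $R_2Ju=Mu$ on $N^\perp$. The function $h(w)=R_2m_P(\phi_c+R_1w)$ satisfies
\begin{equation}
\partial h(w)/\partial w'=M+M^{(2)}(w,\cdot)+\eps(\Delta+|w|)\qquad\text{for }|w|\le C\sqrt\delta. \label{dh}
\end{equation}
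The points $\phi_P$ and $\phi^\dagger$ correspond to $w_0$ and $-w_0$, where $w_0=\Delta(e+\eps)$ and $e=v_1/|v_1|$.

\emph{Step 2: location of the approximate roots.} Let $w=u+v$ satisfy $h(w)=\tO(T^{-1/2})$. Choose the sign so that $\pm e'v\ge0$. Write $w\mp w_0=x+z$ with $x\in N^\perp$ and $z\in N$, and put $\omega=\Delta+|w|=\eps$. Integrating (\ref{dh}) from $\pm w_0$ to $w$ gives
\begin{equation}
Mx+\tfrac12M^{(2)}(w\pm w_0,x+z)+\eps\omega|x+z|=\tO(T^{-1/2}). \label{sec}
\end{equation}
It follows that $|x|\le C\omega|z|+\tO(T^{-1/2})$. In particular $u=\eps\omega$. Hence $w\pm w_0=v\pm\Delta e+\eps\omega$ and $|v\pm\Delta e|\ge\omega/2$. Applying $\Pi$ to (\ref{sec}) yields
\[
c\,\omega|z|\le|B(v\pm\Delta e,z)|\le\eps\omega|z|+\tO(T^{-1/2}).
\]
Therefore $\omega|z|$, $\Delta|z|$ and $|x|$ are all $\tO(T^{-1/2})$.

\emph{Step 3: linearisation.} By Assumption 4 the map $(x,z)\mapsto y=Mx+M^{(2)}(e,z)$ on $N^\perp\times N$ has a bounded inverse on its range, which we call $\cL$. Define
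\[
\psi_\pm(y)=\phi_c+R_1\{\pm w_0+T^{-1/2}(x\pm z/\Delta)\}.
\]
These maps have equal absolute Jacobians. By (\ref{dh}), $\sqrt Tm_P(\psi_\pm(y))=\sqrt Tm_P(\psi_\pm(0))+y+\eps$ for $y=\tO(1)$. Let $2\xi$ be the component of $\sqrt Tm_P(\phi^\dagger)$ orthogonal to $\cL$, and translate the argument of $\psi_-$ to remove the other component. This proves (a), and Step 2 proves (b).

For (c), write $\phi_P=u+v$, so that $m(\phi_P)=Mu+\frac12M^{(2)}(v,v)+O(\delta^{3/2})$. If $d=1$, then $v$ is a multiple of $e$. If $d>1$, then $v=v_c+\Delta v_1=\Delta(e+\eps)$. In both cases (c) follows.\eop

\noindent\textbf{Proof of Theorem 4.}

Write $\cB=\cB_T(K)$, and let $\cB(P)$ be the inner supremum in its definition. Take $v\in N$ with $|v|=cs_T$, and tilt $P_0$ to $v$. For small $c$ the resulting $P$ lies in $\cN(K)$, and $|m_P(-v)|\le C|v|^3\le C/\sqrt T$. Hence $\cB\ge cs_T^2$, so that $t_T^2$ and $T^{-1/2}$ are both $\eps\cB$. The second formula for $r$ shows that $r$ is decreasing, that $r(\kappa)\le e^{-\kappa^2/2}$ and that $|(\log r)'(\kappa)|\le\kappa+1$.

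\emph{Upper bound.} If $\mathcal S_P$ lies within distance $t_T$ of $\phi_P$, then $\cB(P)=\eps\cB$, and $R(\widetilde\phi,P)=\eps\cB$ by (\ref{conc}). Otherwise Lemma 4 applies. With $\kappa=|\xi|$, its parts (a) and (b) give
\begin{equation}
\cB(P)=(1+\eps)\Delta^2r(\kappa)+\eps\cB. \label{bp}
\end{equation}
Let $Y=-\sqrt Tm_T(\phi_P)$. For a large fixed $j$, the two disjoint sets $\psi_\pm(\{|y|\le\ell^j\})$ cover $\mathcal S_P$. On them $TQ_T=|\sqrt Tm_P-Y|^2+\eps$ w.o.p., by Lemma 3(a) applied to $P$. Integrating over $y$, the ratio of the quasi-posterior mass of the second set to that of the first is $(1+\eps)\exp(2\xi'Y-2\kappa^2)$. Consequently, w.o.p.,
\[
|\widetilde\phi-\phi_P|\le(1+\eps)\Delta\{1-\tanh(\kappa^2-\xi'Y)\}+\eps\sqrt{\cB}.
\]
The function $\log(1-\tanh)$ is Lipschitz, so Lemma 3(b) allows us to replace $Y$ by $Z$. With (\ref{bp}) we obtain $R(\widetilde\phi,P)\le(1+\eps)\cB$.

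\emph{Lower bound.} Choose $P$ with $\cB(P)\ge(1-1/T)\cB$. Then Lemma 4 applies, and $\Delta^2r(\kappa)\sim\cB$ by (\ref{bp}). We first move away from the boundary of the neighbourhood. Put $\eta=\ell^2/K$ and $\bar P=(1-\eta)P+\eta P_0$, so that $\chi(\bar P)\le(K-\ell^2)/\sqrt T$. Since $m-m_P$ is $C\delta$-Lipschitz,
\[
\sqrt Tm_{\bar P}(\psi)=\sqrt Tm_P(\psi)+\eta\sqrt Tm(\phi_P)+O(\ell^2|\psi-\phi_P|).
\]
By Lemma 4(c), $\eta\sqrt Tm(\phi_P)=y_0+\eps$ with $y_0\in\cL$ and $y_0=O(\ell^2)$. The points $\psi_1=\psi_+(-y_0)$ and $\psi_2=\psi_-(-y_0)$ therefore satisfy
\[
\sqrt Tm_{\bar P}(\psi_1)=\eps,\qquad\sqrt Tm_{\bar P}(\psi_2)=2\xi+\eps,\qquad|\psi_1-\psi_2|=(2+\eps)\Delta .
\]
Let $P_1$ be the tilt of $\bar P$ to $\psi_1$, and $P_2$ the tilt of $P_1$ to $\psi_2$. By Lemma 2 these tilts increase $\chi$ by $O(\ell/\sqrt T)$, so $P_1,P_2\in\cN(K)$. Also $\mu_{P_1}(\psi_2)=2\xi+\eps$. Lemma 3(c), applied to $P_1$ with the uniform prior on $\{\psi_1,\psi_2\}$, gives $R^*(K)\ge(1-\eps)\Delta^2r(\kappa)-\nu_T$. This proves (a).

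\emph{GMM.} Under $P_1$ and $P_2$, (\ref{conc}) gives $m_P(\widehat\phi)=\tO(T^{-1/2})$ w.o.p. By Lemma 4, $\widehat\phi$ is then within $\eps\Delta$ of $\psi_1$ or $\psi_2$. Choosing the nearer point is a test of $P_1$ against $P_2$, and w.o.p.\ an error of this test entails a loss of $(4+\eps)\Delta^2$. The average error probability of any test is at least $\frac12E_{P_1}\min(1,f)$, where $f$ is the likelihood ratio. By Lemma 3(a) and (b) this equals $(1+\eps)\Pr(z>\kappa)+\nu_T$. Hence
\[
\sup_{\cN(K)}R(\widehat\phi,P)\ge(1-\eps)\,4\Delta^2\Pr(z>\kappa)-\nu_T .
\]
It remains to show that $4\Pr(z>\kappa)/r(\kappa)\ge4/\pi$. At $\kappa=0$ the ratio is $2$. For $\kappa>0$ we have $4\Pr(z>\kappa)=2e^{-\kappa^2/2}Ee^{-\kappa|z|}$, so
\[
\frac{4\Pr(z>\kappa)}{r(\kappa)}
=\frac{\int_0^\infty(1+e^{-2x})\,e^{-x^2/(2\kappa^2)}\sech x\,dx}{\int_0^\infty e^{-x^2/(2\kappa^2)}\sech x\,dx}
\ge\frac{\int_0^\infty(1+e^{-2x})\sech x\,dx}{\int_0^\infty\sech x\,dx}=\frac4\pi .
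\]
The inequality holds because two decreasing functions have nonnegative covariance.\eop

\noindent\textbf{Proof of Corollary 1.}

By Theorem 4 it suffices to evaluate $\cB_T(K)$. Here $m_P(\psi)=b(\psi)-b(\phi_P)$. Points outside $\mathcal S_P$ contribute $\nu_T$, so we may assume that $\psi$ and $\phi_P$ are $o(1)$. Write them as $(x,y)\pm(w,t)$, partitioned like $(\phi_1,\phi_p)$. Expanding around the midpoint gives
\[
\tfrac12m_P(\psi)=Dw+(G_{1p}x+Gy)t+\tfrac16Lt^3+o(|w|+|xt|+|yt|+|t|^3).
\]
By the rank condition the remainder is negligible relative to the leading terms. So $\kappa=\frac12\sqrt T|m_P(\psi)|$ satisfies $\kappa\ge(1-o(1))\sqrt T\lambda|t|^3$ and $\kappa\ge c\sqrt T|w|$. Hence
\[
(t^2+|w|^2)\,r(\kappa)\le(1+o(1))\,c_*(\lambda^2T)^{-1/3}+C/T .
\]
For the converse, choose $t$ so that $\sqrt T\lambda t^3$ maximises $\kappa^{2/3}r(\kappa)$. Choose $w=O(t^3)$ and $x,y=O(t^2)$ so that the leading terms have norm $\lambda t^3$. The point $\phi=(x,y)-(w,t)$ has $m(\phi)=O(T^{-1/3})=o(\delta)$. The tilt of $P_0$ to $\phi$ thus lies in $\cN(K)$, and together with $\psi=(x,y)+(w,t)$ it attains the upper bound asymptotically.\eop

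\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, I. and A. Mikusheva (2022a). Optimal decision rules for weak GMM. \emph{Econometrica} 90, 715--748.
\item Andrews, I. and A. Mikusheva (2022b). GMM is inadmissible under weak identification. arXiv:2204.12462.
\item Casella, G. and W. E. Strawderman (1981). Estimating a bounded normal mean. \emph{Annals of Statistics} 9, 870--878.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.
\item Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. \emph{Journal of Econometrics} 115, 293--346.
\item Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.
\item Dovonon, P., Y. F. Atchad\'e and F. Doko Tchatoka (2022). Efficiency bounds for moment condition models with mixed identification strength. Manuscript.
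\item Dovonon, P. and A. R. Hall (2018). The asymptotic properties of GMM and indirect inference under second-order identification. \emph{Journal of Econometrics} 205, 76--111.
\item Dovonon, P. and E. Renault (2009). GMM overidentification test with first order underidentification. Manuscript.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.
\item Kaji, T. (2021). Theory of weak identification in semiparametric models. \emph{Econometrica} 89, 733--763.
\item Kruiniger, H. (2026). Large sample properties of GMM estimators under second-order identification. arXiv:2307.13475, version of 3 August 2026.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
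\item Lee, J. H. and Z. Liao (2018). On standard inference for GMM with local identification failure of known forms. \emph{Econometric Theory} 34, 790--814.
\item Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.
\item Sargan, J. D. (1983). Identification and lack of identification. \emph{Econometrica} 51, 1605--1633.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\item Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley.
\item Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probability Theory and Related Fields} 74, 535--566.
\end{list}

\end{document}
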